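# Rank deficiency slows the block Gibbs sampler for balanced linear mixed models with Student-$t$ random effects

Claude

*Autonomous unpublished manuscript*

## Abstract

The three-block Gibbs sampler for a linear mixed model with Student-$t$ or slash random effects is known to be geometrically ergodic, under mild conditions on the priors, whatever the rank of the random-effects design. We show that the rank nevertheless decides how the sampler scales. We consider $K$ subjects with a common design, data drawn from the model itself, and the total variation mixing time from warm starts. The fixed-effects design has full rank, and the random-effects design has no zero column and leaves at least one residual degree of freedom.

If the random-effects design has full column rank, the mixing time is bounded in probability as $K\to\infty$. Otherwise it grows at least like $\sqrt K$, for every value of the tail parameter. When the null space is one-dimensional we find the exact order, which depends on the parity of the number $s$ of columns in the linear dependence. It is $K$ for even $s$, $\sqrt K$ for $s=3$, and an explicit intermediate power with a logarithmic factor for odd $s\ge5$. In all these cases the marginal law of the regression coefficients and variance components mixes in a bounded number of iterations.

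## 1 Introduction

Heavy-tailed random effects are used in linear mixed models to keep a few unusual subjects from dominating the fit (Pinheiro et al., 2001; Rosa et al., 2003). Representing each effect as normal given a latent weight leads to a Gibbs sampler with three blocks. De la Cruz and Humeniy (2026a) proved that this sampler is geometrically ergodic for Student-$t$ and slash random effects, with any tail parameter and any design. Their first criterion involves the null space of the design. A rescaling argument then removes it, so that the rank survives only in mild conditions on the priors. They close by asking for quantitative bounds that stay useful when the number of subjects is large.

For normal random effects such bounds exist. Jin and Hobert (2022) show, in a random-intercept model with many observations per subject, that the geometric rate tends to zero as subjects are added. For heavy tails, Papaspiliopoulos and Roberts (2008), Awadelkarim et al. (2026) and de la Cruz and Humeniy (2026b,c) study geometric ergodicity for a fixed data set, which does not determine the dependence on the number of subjects.

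The closest work is that of Ascolani and Zanella (2024). They prove that, for random data and warm starts, the mixing time of the exact two-block Gibbs sampler in a regular hierarchical model stays bounded as the number of groups grows. Ascolani et al. (2024) allow inexact updates of the group parameters, provided that their conductance is bounded below. We use the same notion of mixing time. Here the update of each subject is a data augmentation step, and its target can have several modes, as is familiar for heavy-tailed models (Reeds, 1985; O'Hagan and Pericchi, 2012). The question is how often the model itself produces such subjects and how long they hold the chain. To our knowledge this has not been determined.

Our contributions are as follows.

1. **A lower bound for rank-deficient designs.** For Student-$t$ or slash effects and data drawn from the model, the warm-start mixing time with $K$ subjects is at least of an explicit order $r_K$ between $\sqrt K$ and $K$. The $L^2$ norm of the transition operator is within $O_P(1/K)$ of one (Theorem 1). The independence of the rank found by de la Cruz and Humeniy (2026a) therefore has no dimension-free counterpart.
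2. **Matching upper bounds.** The mixing time is bounded for full-rank designs, and has exact order $r_K$ when the null space of a subject's design is one-dimensional (Theorem 2). With visits nested in subjects, one, two and three visits give the orders $K$, $\sqrt K$ and $K$, whatever the degrees of freedom.
3. **A separation between global and subject-level parameters.** For every mixing distribution and every rank, the marginal law of the regression coefficients and variance components mixes from warm starts in a bounded number of iterations (Theorem 3).

All three results concern the actual sampler, with the regression coefficients and both precisions unknown. They assume that the subjects share a fixed design satisfying condition (D) below, that the mixing distribution is known, and that the data come from the model.

Section 2 defines the model and the mixing time, Section 3 states the results, and Section 4 proves them. Sections 5 and 6 discuss consequences and open questions. Appendix A states the published results used in the proofs.

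## 2 Model and block Gibbs sampler

### 2.1 The model

Fix an $n_0\times p$ matrix $X_0$, an $n_0\times q_0$ matrix $Z_0$ and a probability distribution $H$ on $(0,\infty)$. Independently for the subjects $b=1,\dots,K$,

$$
y_b\mid\beta,u_b,\lambda_e\sim \mathrm N(X_0\beta+Z_0u_b,\lambda_e^{-1}I),\qquad
u_{bi}\mid\lambda_u,\eta\overset{\rm ind}\sim \mathrm N\big(0,(\lambda_u\eta_{bi})^{-1}\big),\qquad
\eta_{bi}\overset{\rm iid}\sim H .
$$

The priors $\beta\sim\mathrm N(\mu_\beta,\Sigma_\beta)$, $\lambda_e\sim\mathrm{Gamma}(a_e,b_e)$ and $\lambda_u\sim\mathrm{Gamma}(a_u,b_u)$ are proper, nondegenerate and independent, and do not change with $K$. This is the model of de la Cruz and Humeniy (2026a) with $X=1_K\otimes X_0$ and $Z=I_K\otimes Z_0$. We assume throughout:

**(D)** $X_0$ has full column rank, $Z_0$ has no zero column, and $\operatorname{rank}(Z_0)<n_0$.

Write $\lambda=(\lambda_e,\lambda_u)$ and $\theta=(\beta,u)$. We call $\psi=(\beta,\lambda)$ the global parameter and $\xi=(\eta,u)$ the local parameter. Let $\mathbb P$ be the joint law of $(\psi,\xi,y)$, with expectation $\mathbb E$. Let $\pi$ be the posterior, which is random through $y$. The symbol $O_P$ refers to $\mathbb P$ as $K\to\infty$.

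### 2.2 The sampler and its mixing time

One iteration draws $\lambda$, then $\eta$, then $\theta$ from their full conditionals. The two precisions are independent, with

$$
\lambda_e\sim\mathrm{Gamma}\Big(a_e+\tfrac{Kn_0}2,\ b_e+\tfrac12\|y-X\beta-Zu\|^2\Big),\qquad
\lambda_u\sim\mathrm{Gamma}\Big(a_u+\tfrac{Kq_0}2,\ b_u+\tfrac12\sum_{b,i}\eta_{bi}u_{bi}^2\Big).
$$

The weights are independent, with laws proportional to $\eta^{1/2}e^{-\lambda_u\eta u_{bi}^2/2}H(d\eta)$, and $\theta$ is multivariate normal. Let $P$ be the resulting kernel.

Fix $\epsilon\in(0,\frac12)$ and $M\in(2,\infty)$. An initial law $\mu$ is *warm* if $\mu\le M\pi$. The mixing time is

$$
T_K=\min\{n:\ \|\mu P^{n'}-\pi\|_{\rm TV}\le\epsilon\ \text{ for all warm }\mu\text{ and all }n'\ge n\}.
$$

We define $T_K^\psi$ in the same way, using only the $\psi$-marginals of the two laws. Finally, $\|P\|_0$ denotes the norm of $P$ on the mean-zero functions in $L^2(\pi)$.

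## 3 Main results

### 3.1 Quantities attached to the tails and to the design

The condition on the tails is the following, for some $d>0$.

**(H)** On some interval $(0,\eta_0)$, $H$ has a density lying between two positive multiples of $\eta^{d/2-1}$, and $\int\eta^{3/2}H(d\eta)<\infty$.

It holds for the Student-$t$ law with $d$ degrees of freedom, where $H=\mathrm{Gamma}(d/2,d/2)$, and for the slash law, where $H=\mathrm{Beta}(d/2,1)$. For these two families the chain is geometrically ergodic for every $K\ge2$, by Corollary 1 of de la Cruz and Humeniy (2026a).

If $Z_0$ is rank deficient, let $s\ge2$ be the smallest number of linearly dependent columns, called the spark by Donoho and Elad (2003). Put

$$
k=\lfloor s/2\rfloor,\qquad \alpha=dk+k-1,\qquad \alpha'=d(s-k)+k-1,\qquad \gamma=\alpha/\alpha',\qquad \iota=(k-1)(s-2k),
$$

and

$$
r_K=\{K(\log K)^\iota\}^{\gamma}.
$$

For even $s$, $r_K=K$. For odd $s$, $\gamma=\alpha/(\alpha+d)\in[\frac12,1)$. Rescaling the columns of $Z_0$ does not change $r_K$.

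### 3.2 Mixing times

**Theorem 1.** *Assume (D) and (H), and suppose that $Z_0$ is rank deficient. Then*

*(a) $r_K/T_K=O_P(1)$;*

*(b) $1-\|P\|_0=O_P(1/K)$.*

**Theorem 2.** *Assume (D) and (H).*

*(a) If $Z_0$ has full column rank, then $T_K=O_P(1)$.*

*(b) If the null space of $Z_0$ is one-dimensional, then $T_K=O_P(r_K)$.*

Thus, under (D) and (H), the mixing time is bounded in probability if and only if $Z_0$ has full column rank. The next result needs no condition on the tails or on the null space.

**Theorem 3.** *Assume (D). For every mixing distribution $H$, $T_K^\psi=O_P(1)$.*

**Remark 1.** The exponents have the following interpretation. Split $s$ dependent columns into two sets. A deviation of size $x$ in the direction common to their spans can be attributed to either set. Each large random effect costs a factor $x^{-d-1}$ in prior density, so the two attributions are comparably probable when the sets have equal size.

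For even $s$, such a subject occurs with probability of order $x^{-\alpha}$, and the chain needs about $x^{\alpha}$ steps to change the attribution. For odd $s$, the cheaper attribution must be handicapped by a further deviation, which lowers the probability to $x^{-\alpha'}(\log x)^\iota$. Equating the probability to $1/K$ gives $x^\alpha\asymp r_K$ in both cases.

**Remark 2.** The parameter that generates the data need not follow the prior used in the analysis. If it is drawn from any fixed Lebesgue density, however concentrated, the new joint law has a density with respect to $\mathbb P$ that is a fixed integrable function of $\psi$. All the $O_P$ statements therefore remain valid.

### 3.3 Specific designs

**Corollary 1.** *Assume (H), and let $X_0$ have full column rank.*

*(i) With one random intercept and at least two observations per subject, $T_K=O_P(1)$.*

*(ii) With a subject effect and $m$ nested visit effects, each visit being measured at least twice, $T_K$ has exact order $r_K$ in probability, with $s=m+1$.*

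*(iii) If each subject has its own effects for two completely crossed factors with $q_1,q_2\ge2$ levels, the same holds with $s=q_1+q_2$.*

In (ii) and (iii) the null space is spanned by one vector with entries $\pm1$, so the corollary follows from Theorems 1 and 2. The first orders in (ii) are:

| Visits $m$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Order of $T_K$ | $K$ | $K^{1/2}$ | $K$ | $(K\log K)^{(2d+1)/(3d+1)}$ | $K$ |

## 4 Proofs

Write $\kappa=d+1$ and $\langle r\rangle=1+|r|$. The symbol $\Psi_0$ denotes a compact subset of $\mathbb R^p\times(0,\infty)^2$. Positive constants $c,C$, and those implicit in $\asymp$, may depend on $H$, the design, the priors and $\Psi_0$. They do not depend on $K$, on the data or on $\psi\in\Psi_0$. We use the elementary estimate

$$
\operatorname{vol}\Big\{r\in\mathbb R^j:\prod_i\langle r_i\rangle\le w\Big\}\asymp w(\log w)^{j-1}\qquad(j\ge1,\ w\ge2).\tag{1}
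$$

We also use repeatedly that the data together with a posterior draw have law $\mathbb P$.

### 4.1 Preliminary estimates

**Lemma 1.** *Assume (H). Let $(\eta,u)$ be one weight and its random effect, given $\psi\in\Psi_0$, and let $\varphi$ be the density of $u$. Then*

$$
\varphi(u)\asymp\langle u\rangle^{-\kappa},\qquad \mathrm E(\eta\mid u)\le C\langle u\rangle^{-2},\qquad |(\log\varphi)'|\le C,\qquad \Pr\big(\eta_0/2\le\eta\langle u\rangle^2<\eta_0\mid u\big)\ge c .
$$

*Proof.* For $j\in\{\frac12,\frac32\}$, the integral $\int\eta^je^{-\lambda_u\eta u^2/2}H(d\eta)$ is of order $\langle u\rangle^{-d-2j}$ over $(0,\eta_0)$, and is at most $Ce^{-cu^2}$ over $[\eta_0,\infty)$. This gives the first two claims. The third follows from $(\log\varphi)'(u)=-\lambda_uu\,\mathrm E(\eta\mid u)$. For $j=\frac12$, the range of $\eta$ in the last claim contributes at least $c\langle u\rangle^{-\kappa}$ to the integral. ∎

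**Lemma 2.** *Let $H$ be arbitrary. Let $\psi'$ be a posterior draw of the global parameter, independent of $(\psi,\xi)$ given $y$. Then $\psi'-\psi=O_P(K^{-1/2})$. Moreover, for every $\delta>0$ there is a compact $\Psi_0$ such that, for large $K$,*

$$
\mathbb P\{\psi\in\Psi_0\ \text{ and }\ \pi(\Psi_0^c)\le e^{-cK}\}\ge1-\delta .\tag{2}
$$

*Proof.* By (D) there are unit vectors $\omega_1,\omega_2$ with $Z_0^T\omega_1=0$ and $Z_0^T\omega_2\ne0$. Let $X_0^+=(X_0^TX_0)^{-1}X_0^T$. Let $\mathsf m(\psi)$ be the vector of means, given $\psi$, of the $p+2$ bounded statistics

$$
\cos\{\omega_1^T(y_1-y_2)\},\qquad\cos\{\omega_2^T(y_1-y_2)\},\qquad\arctan\{(X_0^+y_1)_i\}\quad(i\le p).
$$

Given the weights the model is a normal location–scale family, so $\mathsf m$ is continuously differentiable. Its first two coordinates are

$$
e^{-1/\lambda_e},\qquad e^{-1/\lambda_e}\prod_i\Big\{\int e^{-(Z_0^T\omega_2)_i^2/(2\lambda_u\eta)}H(d\eta)\Big\}^2 .
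$$

Coordinate $2+i$ depends only on $(\lambda,\beta_i)$ and has positive derivative in $\beta_i$. In the order $(\lambda_e,\lambda_u,\beta)$ the Jacobian is therefore triangular with positive diagonal, and $\mathsf m$ is a diffeomorphism onto an open set.

Average the statistics over disjoint pairs of subjects. Hoeffding's inequality, applied once to $(\psi,y)$ and once to $(\psi',y)$, gives

$$
\mathbb P\{\|\mathsf m(\psi)-\mathsf m(\psi')\|>t\}\le Ce^{-cKt^2}\qquad(t>0).
$$

Take a compact $\Psi_1$ of prior mass at least $1-\delta/2$, and let $\Psi_0$ be the preimage of a small closed neighbourhood of $\mathsf m(\Psi_1)$. Then $\mathbb E[1\{\psi\in\Psi_1\}\pi(\Psi_0^c)]\le Ce^{-cK}$, and Markov's inequality gives (2) with a smaller $c$. The first claim follows because $\mathsf m^{-1}$ is Lipschitz on $\mathsf m(\Psi_0)$. ∎

**Lemma 3.** *Let $a>0$. In one iteration of the stationary chain, the indicator of $\{|u_{bj}|\le a\}$ changes with probability at most $C\pi(a<|u_{bj}|\le3a)$, where $C$ is absolute.*

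*Proof.* The old and new values of $u_{bj}$ are independent and have the same normal law, given the $(\lambda,\eta)$ used in the third step. By scaling, it suffices to show that every $U\sim\mathrm N(m,\sigma^2)$ with $m\ge0$ satisfies

$$
\min\{\Pr(|U|\le1),\Pr(|U|>1)\}\le C\Pr(1<U\le3).
$$

If $m\ge1$, reflection about $1$ bounds the first probability. If $m<1$ and $\sigma\ge1$, the density on $[1,3]$ is at least $e^{-9/2}$ times its maximum, which again bounds the first probability. If $m<1$ and $\sigma<1$, then $\Pr(|U|>1)\le2\Pr(U>1)$ and $\Pr(U>3)\le e^{-2}\Pr(U>1)$. ∎

### 4.2 Proof of Theorem 1

For one subject and $A\subseteq\mathbb R^{q_0}$, define

$$
p_\psi(y,A)=\int_A\phi(y-X_0\beta-Z_0u)\prod_i\varphi(u_i)\,du,
$$

where $\phi$ is the $\mathrm N(0,\lambda_e^{-1}I)$ density. Up to normalization, this is the posterior probability of $\{u_b\in A\}$ given $\psi$ and $y_b=y$.

**Lemma 4.** *Under the assumptions of Theorem 1, fix $y_0\in\mathbb R^{n_0}$ and a coordinate $j$. There are $\delta_0,\epsilon_0\in(0,\frac12)$ with the following property. Put*

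$$
A_x=\{u:|u_j|\le\delta_0x\},\qquad B_x=\{u:\delta_0x<|u_j|\le3\delta_0x\}.
$$

*If $x$ is large, $\psi\in\Psi_0$, $t\in[x,2x]$ and $\|y-ty_0\|\le\epsilon_0x$, then $p_\psi(y,B_x)\le Cx^{1-\kappa s}$.*

*Proof.* Any $s-1$ columns of $Z_0$ are independent, so $Z_0u=y_0$ has finitely many solutions with fewer than $s$ nonzero coordinates. Choose $\delta_0$ so that none of them has $0<|u_j|\le3\delta_0$.

We claim that, for small $\epsilon_0$, the conditions $t\in[1,2]$, $\|Z_0u-ty_0\|\le3\epsilon_0$ and $u\in B_1$ force at least $s$ coordinates of $u$ to exceed $\epsilon_0$ in absolute value. Otherwise take counterexamples with $\epsilon_0\to0$. Along a subsequence, $t$ converges and the coordinates outside a fixed set of size $s-1$ tend to zero. The columns in that set are independent, so $u/t$ converges to a solution excluded by the choice of $\delta_0$.

Now take $x$ so large that $\|X_0\beta\|\le\epsilon_0x$. The part of $B_x$ where $\|y-X_0\beta-Z_0u\|>\epsilon_0x$ contributes at most $Ce^{-cx^2}$. On the rest, some $s$ coordinates exceed $\epsilon_0x$ in absolute value. Fix these coordinates. For $s-1$ of them, bound $\varphi$ by $Cx^{-\kappa}$ and integrate $\phi$, which gives a bounded result because their columns are independent. The last one contributes a tail probability of at most $Cx^{-d}$. The total is at most $Cx^{-\kappa(s-1)-d}=Cx^{1-\kappa s}$. ∎

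Let $v$ be a null vector of $Z_0$ with $s$ nonzero coordinates. Choose $j$ in its support and normalize so that $v_j=1$. Fix $\delta>0$ and take $\Psi_0$ as in (2).

**Proof of part (a).**

*Step 1: subjects with two explanations.* Split the support of $v$ into sets $L$ and $L'$, with $|L|=k$ and $j\in L'$. Let $v_L$ agree with $v$ on $L$ and vanish elsewhere, define $v_{L'}$ likewise, and apply Lemma 4 with $y_0=Z_0v_L$.

Consider $t\in[x,2x]$ and vectors $r$ supported on $L'\setminus\{j\}$, subject to

$$
\prod_i\langle r_i\rangle\le2\quad(s\text{ even}),\qquad\prod_i\langle r_i\rangle\le c_0x\quad(s\text{ odd}).
$$

The linear map $(t,r)\mapsto Z_0(tv_L+r)$ is injective, since it involves only $s-1$ columns. Let $\mathcal Y_x$ consist of its values plus vectors of norm at most one orthogonal to its range. By (1),

$$
\operatorname{vol}(\mathcal Y_x)\asymp x^{1+s-2k}(\log x)^\iota .
$$

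For small $c_0$ and large $x$, Lemma 4 applies to every $y\in\mathcal Y_x$.

Such a $y$ is fitted with a bounded residual by both $tv_L+r$ and $r-tv_{L'}$. The $j$th coordinates of these vectors are $0$ and $-t$. By Lemma 1, the prior density is at least $cx^{-\kappa(s-k)}$ on the unit ball around each of them. Hence $p_\psi(y,A_x)$ and $p_\psi(y,A_x^c)$ are both at least $cx^{-\kappa(s-k)}$.

Put $\varpi_x=x^{-\alpha'}(\log x)^\iota$. Integrating over $\mathcal Y_x$, and using $\alpha=\kappa k-1$, we obtain for $\psi\in\Psi_0$

$$
\int_{\mathcal Y_x}\min\{p_\psi(y,A_x),p_\psi(y,A_x^c)\}\,dy\ge c\varpi_x,\qquad
\int_{\mathcal Y_x}p_\psi(y,B_x)\,dy\le C\varpi_xx^{-\alpha}.\tag{3}
$$

*Step 2: a balanced event.* For a large constant $\Lambda$, choose $x\to\infty$ with $K\varpi_x=\Lambda$. Then $x^\alpha$ has order $r_K$, with constants depending on $\Lambda$. Define

$$
\chi=(-1)^{\#\{b:\ y_b\in\mathcal Y_x,\ u_b\in A_x\}} .
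$$

The subjects are independent given $\psi$, so

$$
|\pi(\chi\mid\psi)|=\prod_b\Big[1-2\cdot1\{y_b\in\mathcal Y_x\}\min\{\pi(u_b\in A_x\mid\psi),\pi(u_b\notin A_x\mid\psi)\}\Big].
$$

By (3), its expectation given $\psi\in\Psi_0$ is at most $(1-c\varpi_x)^K\le e^{-c\Lambda}$.

Choose $\zeta>0$ with $\frac12-\zeta\ge1/M$ and $\frac12-2\zeta>\epsilon$. For $\Lambda$ large enough, (2) and Markov's inequality show that $|\pi(\chi=1)-\frac12|\le\zeta$ with probability at least $1-2\delta$, for large $K$.

*Step 3: the event rarely changes.* Let $Q$ be the probability that $\chi$ changes in one stationary iteration. By Lemma 3,

$$
Q\le CK\pi(\Psi_0^c)+C\sum_b1\{y_b\in\mathcal Y_x\}\,\pi(\psi\in\Psi_0,\ u_b\in B_x).
$$

By (3), the sum has expectation at most $C\Lambda x^{-\alpha}$. Hence, with probability at least $1-3\delta$, the conclusion of Step 2 holds and $Q\le C_\delta/r_K$.

On that event $\mu=\pi(\cdot\mid\chi=1)$ is warm, and $\mu P^n(\chi=1)\ge1-MnQ$. Therefore

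$$
\|\mu P^n-\pi\|_{\rm TV}\ge\tfrac12-\zeta-MnQ>\epsilon\qquad\text{for }n\le\zeta r_K/(MC_\delta).
$$

This proves (a).

**Proof of part (b).** Let $e_j$ be the $j$th coordinate vector, and apply Lemma 4 with $y_0=Z_0e_j$. Now let $\mathcal Y_x$ be the set of points within distance one of the segment $\{ty_0:x\le t\le2x\}$. The vectors $te_j$ and $t(e_j-v)$ show as before that, on $\mathcal Y_x$,

$$
p_\psi(y,A_x^c)\ge cx^{-\kappa},\qquad p_\psi(y,A_x)\ge cx^{-\kappa(s-1)}.
$$

In particular, $\mathbb P(y_b\in\mathcal Y_x\mid\psi)\ge cx^{-d}$. Take $x^d=K/\Lambda$ with $\Lambda$ large. With probability at least $1-2\delta$, the event in (2) holds and some $y_b$ lies in $\mathcal Y_x$.

For that subject put $A=\{u_b\in A_x\}$. Lemma 4 gives, for $\psi\in\Psi_0$,

$$
\pi(u_b\in B_x\mid\psi)\le Cx^{-d}\min\{\pi(A\mid\psi),\pi(A^c\mid\psi)\}.
$$

The minimum is at least $cx^{-\kappa s}$, because the density of $y_b$ is bounded. The mass $e^{-cK}$ outside $\Psi_0$ is therefore negligible, and the inequality also holds without conditioning on $\psi$. By Lemma 3, the stationary lag-one autocorrelation of $1_A$ is at least $1-C\Lambda/K$. This is a lower bound for $\|P\|_0$. ∎

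### 4.3 Proof of Theorem 3

The upper bounds rest on weak Poincaré inequalities in the sense of Röckner and Wang (2001). Let $P_\lambda,P_\eta,P_\theta,P_\beta,P_u$ redraw the indicated block from its full conditional. They are orthogonal projections in $L^2(\pi)$. Put

$$
\mathcal E(f)=\|f-P_\lambda f\|_2^2+\|f-P_\eta f\|_2^2+\|f-P_\theta f\|_2^2,\qquad\bar f=\pi(f\mid\psi).
$$

Both $\|f-P_\beta f\|_2$ and $\|f-P_uf\|_2$ are at most $\|f-P_\theta f\|_2$.

For a warm $\mu$, let $f_n=M^{-1}d(\mu P^n)/d\pi$. Then $0\le f_n\le1$ and $f_{n+1}=P_\theta P_\eta P_\lambda f_n$. We use a standard estimate for products of projections (see Chlebicka et al., 2023). The squared lengths of the three successive increments add up to $\Delta_n=\|f_n\|_2^2-\|f_{n+1}\|_2^2$. Thus $f_n$ is within $(i\Delta_n)^{1/2}$ of the range of the $i$th projection, which gives

$$
\mathcal E(f_n)\le6\Delta_n,\qquad\|f_n-f_{n+1}\|_2^2\le3\Delta_n .
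$$

Also $\sum_n\Delta_n\le1$, $\Delta_n\le2\|f_n-f_{n+1}\|_2$, and the last norm is non-increasing in $n$. Hence

$$
\min_{n'<n}\mathcal E(f_{n'})\le6/n,\qquad\mathcal E(f_n)\le12\sqrt{3/n}.\tag{4}
$$

The total variation distance between the $\psi$-marginals of $\mu P^n$ and $\pi$ is $\frac M2\|\bar f_n-\pi f_n\|_1$. Theorem 3 therefore follows from (4) and the next lemma.

**Lemma 5.** *Let $H$ be arbitrary. For every $\delta>0$ there is $C_\delta$ such that, for large $K$ and with probability at least $1-\delta$, every $f$ with values in $[0,1]$ satisfies*

$$
\|\bar f-\pi f\|_1\le C_\delta\,\mathcal E(f)^{1/2}+\delta .
$$

*Proof.* *Step 1: two ways of redrawing $\psi$.* Given $y$, draw $(\psi,\xi)$ from $\pi$. Under the law $\Gamma_1$, let $\psi'$ be an independent posterior draw, with density $\pi(\psi')$. Under the law $\Gamma_0$, obtain $\psi'$ by redrawing $\lambda$ and then $\beta$, and write $\vartheta(\psi')$ for its density given $(\psi,\xi,y)$. Under $\Gamma_0$ the pair $(\psi',\xi)$ has law $\pi$. We claim that, with $y$ random,

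$$
\pi(\psi')=O_P(K^{(p+2)/2})\quad\text{and}\quad\pi(\psi')/\vartheta(\psi')=O_P(1)\qquad\text{under }\Gamma_1.\tag{5}
$$

Under $\mathbb P$, the variables $\lambda_e\|y-X\beta-Zu\|^2$ and $\lambda_u\sum\eta_{bi}u_{bi}^2$ are chi-squared with $Kn_0$ and $Kq_0$ degrees of freedom, and $X^T(y-X\beta-Zu)=O_P(K^{1/2})$. So $\vartheta$ is a product of two gamma densities with shapes of order $K$ and a normal density with precision of order $K$. All three are centred within $O_P(K^{-1/2})$ of the corresponding part of $\psi$. By Stirling's formula, and by Lemma 2 in the case of $\Gamma_1$, $\vartheta(\psi')$ has exact order $K^{(p+2)/2}$ in probability under either law.

Under $\Gamma_0$ the ratio $\pi(\psi')/\vartheta(\psi')$ has mean one. This proves the first part of (5), because $(y,\psi')$ has the same law under $\Gamma_0$ and $\Gamma_1$. The second part follows.

*Step 2: a bound for fixed data.* Let $S=P_\eta P_u$, and let $S_\psi$ be the corresponding kernel on $\xi$ for fixed $\psi$. Let $\pi_\psi$ be the posterior law of $\xi$ given $\psi$, and put $a_n=\|\pi_\psi S_{\psi'}^n-\pi_{\psi'}\|_{\rm TV}$. Then

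$$
|\bar f(\psi)-\bar f(\psi')|\le\int|f(\psi,\xi)-S^nf(\psi',\xi)|\,\pi_\psi(d\xi)+a_n .
$$

Under $\Gamma_0$, the mean of the integrand is at most

$$
\sqrt2\,(\|f-P_\lambda f\|_2+\|f-P_\beta f\|_2)+\|f-S^nf\|_2\le(2n+3)\,\mathcal E(f)^{1/2}.
$$

Since $d\Gamma_1/d\Gamma_0=\pi(\psi')/\vartheta(\psi')$, for every $\Lambda>0$ we get

$$
\|\bar f-\pi f\|_1\le\Lambda(2n+3)\,\mathcal E(f)^{1/2}+\Gamma_1\{\pi(\psi')>\Lambda\vartheta(\psi')\}+\Gamma_1(a_n).
$$

The last two terms do not involve $f$. By (5), the first of them has small expectation when $\Lambda$ is large. By Markov's inequality, it remains to prove that $\lim_n\limsup_K\mathbb E\,\Gamma_1(a_n)=0$.

*Step 3: forgetting a small change of $\psi$.* By Lemma 2 and (5), for suitable $\Psi_0$ and $\Lambda'$ we have, outside an event of arbitrarily small probability,

$$
\psi'\in\Psi_0,\qquad\|\psi-\psi'\|\le\Lambda'K^{-1/2},\qquad\pi(\psi')\le\Lambda'K^{(p+2)/2}.
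$$

The joint density of $(\psi,y,\psi')$ is the prior density of $\psi$, times the density of $y$ given $\psi$, times $\pi(\psi')$. Substitute $\psi=\psi'+hK^{-1/2}$. The displayed event then contributes at most

$$
C\Lambda'\int_{\Psi_0}\int_{\|h\|\le\Lambda'}\mathrm E_\psi(a_n)\,dh\,d\psi',
$$

where $\mathrm E_\psi$ averages over data generated with parameter $\psi$. As $a_n\le1$, it suffices to treat fixed $\psi'$ and $h$.

Let $\mathsf Q_\psi$ be the law of $(\xi_b,y_b)$ given $\psi$, and write $d\mathsf Q_\psi/d\mathsf Q_{\psi'}=1+K^{-1/2}g_K$. This is a likelihood ratio in a normal location–scale family, so $g_K$ converges in $L^2(\mathsf Q_{\psi'})$ to some $g$. In that space define

$$
g_{K,n}=(P_uP_\eta)^ng_K,\qquad g_{K,\infty}=\mathrm E(g_K\mid y_b),
$$

where the projections now act on one subject.

The number $\mathrm E_\psi(a_n)$ is the total variation distance between two product laws. Their factors have densities $1+K^{-1/2}g_{K,n}$ and $1+K^{-1/2}g_{K,\infty}$ with respect to $\mathsf Q_{\psi'}$. The functions $g_{K,n}$ and $g_{K,\infty}$ have mean zero and inner product $\|g_{K,\infty}\|_2^2$. The squared $L^2$ distance between the product densities is therefore

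$$
\Big(1+\frac{\|g_{K,n}\|_2^2}K\Big)^K-\Big(1+\frac{\|g_{K,\infty}\|_2^2}K\Big)^K
\ \xrightarrow[K\to\infty]{}\ e^{\|(P_uP_\eta)^ng\|_2^2}-e^{\|\mathrm E(g\mid y_b)\|_2^2}.
$$

Given $y_b$, the pair $(\eta_b,u_b)$ has a positive density with respect to a product measure. So the functions fixed by both projections are the functions of $y_b$. By von Neumann's theorem on alternating projections, the limit above tends to zero as $n\to\infty$. ∎

### 4.4 Estimates for one subject

In this subsection (H) holds, $\psi\in\Psi_0$ is fixed, and the subject index is dropped.

**Lemma 6.** *If $Z_0$ has full column rank, the chain $u\to\eta\to u'$ has spectral gap at least $c$, uniformly in $y$.*

*Proof.* Put $J=\lambda_eZ_0^TZ_0$ and $\Omega=\lambda_u\operatorname{diag}(\eta)$, and let $\hat u$ minimize $\|y-X_0\beta-Z_0u\|$. Given $\eta$, the vector $u'-\hat u$ is normal with precision $J+\Omega$ and mean

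$$
(J+\Omega)^{-1}\Omega(u-\hat u)-(J+\Omega)^{-1}\Omega u .
$$

In the norm $\|J^{1/2}\cdot\|$, the matrix $(J+\Omega)^{-1}\Omega$ has norm $a/(1+a)$, where $a=\|J^{-1/2}\Omega J^{-1/2}\|$. By Lemma 1, both $a$ and $\|\Omega u\|$ have bounded conditional means given $u$. Jensen's inequality shows that $V(u)=\|J^{1/2}(u-\hat u)\|$ satisfies

$$
\mathrm E\{V(u')\mid u\}\le(1-c)V(u)+C .
$$

With conditional probability at least $\frac12$, both $a$ and $\|\Omega u\|$ are at most $C$. Hence, from any fixed sublevel set of $V$, the transition density is bounded below on the unit ball around $\hat u$, uniformly in $y$. Lemma A.2 applies. ∎

Now suppose that the null space of $Z_0$ is spanned by $v$, with support $\{1,\dots,s\}$. Write $u_i=v_i(t-z_i)$ for $i\le s$, with $z_1=0$. Conditioning on $Z_0u$ fixes $z=(z_1,\dots,z_s)$ and the $u_i$ with $i>s$, and leaves $t$ free. Given $Z_0u$, the law of $(t,\eta)$ does not involve $y$. By Lemma 1, the prior density of $(t,z_2,\dots,z_s)$ is comparable to

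$$
F(t)=\prod_{i=1}^s\langle t-z_i\rangle^{-\kappa}.
$$

We may assume that the $z_i$ are distinct. Let the index $o$ maximize $F(z_o)$, and define

$$
R(x)=x^{-1}\prod_{i=1}^s(x+|z_i-z_o|)^\kappa\quad(x\ge1),\qquad\tau_a=F(z_a)\,R(\langle z_a-z_o\rangle).
$$

The function $R$ is increasing, because it contains the factor $x^{\kappa-1}$, and $R(2x)\le CR(x)$.

Fix $\tau\ge6^{\kappa s}$ and call $z_a$ *deep* if $\tau_a>\tau$. Since $\tau_a\le(2\langle z_a-z_o\rangle)^{\kappa s}$, deep points are at distance more than two from $z_o$. Discard every deep point and every point separated from $z_o$ by a deep point. Let $V_a$ be the set of $t$ for which $z_a$ is the nearest of all the $z_i$. Let $G$ be the union of the $V_a$ over the retained points. It is an interval containing $[z_o-1,z_o+1]$.

**Lemma 7.** *For the law of $(t,\eta)$ given $Z_0u$ and $t\in G$, the chain $t\to\eta\to t'$ has spectral gap at least $c/\tau$.*

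*Proof.* *Step 1: local moves.* Put $D(t)=\min_i\langle t-z_i\rangle$. Before restriction to $G$, $t'$ given $\eta$ is normal with precision $\sum_i\omega_i$ and mean $\sum_i\omega_iz_i/\sum_i\omega_i$, where $\omega_i=\lambda_u\eta_iv_i^2$. By Lemma 1, with probability at least $c$ we have $\omega_i\asymp\langle t-z_i\rangle^{-2}$ for all $i\le s$. The precision is then of order $D(t)^{-2}$, and the mean is within $CD(t)$ of $t$. Restriction to $G$ only increases the density on $G$. So the transition density is at least $c/D(t)$ for $t,t'\in G$ with $|t'-t|\le2e^2D(t)$.

Partition $G$ into consecutive intervals $I_l$ with $\frac12\le\int_{I_l}D^{-1}\le1$ and $z_o\in I_0$. This is possible because $\int_GD^{-1}>1$. The derivative of $\log\langle t-z_i\rangle$ is at most $1/D(t)$ in absolute value. Hence every $\langle t-z_i\rangle$ varies by a factor of at most $e^2$ over two adjacent intervals. Their lengths are comparable to $D(t)$ and add up to at most $2e^2D(t)$.

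For a function $g$ on $G$, let $g_l$ be its Lebesgue average on $I_l$, and put $W_l=\int_{I_l}F$. Let $\mathcal D(g)$ be the Dirichlet form of the chain multiplied by $\int_GF$. The density bound and Jensen's inequality give

$$
\sum_l\int_{I_l}(g-g_l)^2F+\sum_lW_l(g_l-g_{l-1})^2\le C\,\mathcal D(g).\tag{6}
$$

*Step 2: two integrals.* Let $t\ge z_o$ and $x=\langle t-z_o\rangle$. We claim that

$$
\int_{z_o}^t\frac{1}{FD^2}\le CR(x),\qquad R(x)\int_{G\cap[t,\infty)}F\le C\tau.\tag{7}
$$

For the first bound, use $D(t')^{-2}\le\sum_i\langle t'-z_i\rangle^{-2}$ and $\langle t'-z_i\rangle\le x+|z_i-z_o|$. Since $\kappa>1$, the integral of $\langle t'-z_i\rangle^{\kappa-2}$ over $[z_o,t]$ is at most $C(x+|z_i-z_o|)^{\kappa-1}$, and the bound follows.

For the second, note that $\langle t'-z_i\rangle\ge\frac13(\langle t'-z_a\rangle+|z_i-z_a|)$ when $t'\in V_a$. Hence, for $x'\ge1$,

$$
\int_{V_a\cap\{\langle t'-z_a\rangle\ge x'\}}F\le Cx'\prod_i(x'+|z_i-z_a|)^{-\kappa},\qquad\text{and in particular}\quad\int_{V_a}F\le CF(z_a).\tag{8}
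$$

A retained point with $\langle z_a-z_o\rangle\ge x/2$ contributes at most $CR(x)F(z_a)\le C\tau_a\le C\tau$ to the second expression in (7). For any other retained point, every $t'\ge t$ has $\langle t'-z_a\rangle\ge x/2$, and $x/2+|z_i-z_a|\ge\frac13(x+|z_i-z_o|)$ for all $i$. By (8) with $x'=x/2$, its contribution is at most $C$. This proves (7).

*Step 3: Hardy's inequality.* We have $W_l^{-1}\asymp\int_{I_l}(FD^2)^{-1}$, and $R(\langle t-z_o\rangle)$ varies by a bounded factor on each $I_l$. So (7) gives

$$
\sup_{l\ge1}\Big(\sum_{l'\ge l}W_{l'}\Big)\Big(\sum_{1\le l'\le l}W_{l'}^{-1}\Big)\le C\tau,
$$

and the same holds to the left of $I_0$. Lemma A.3 and (6) yield $\int_G(g-g_0)^2F\le C\tau\,\mathcal D(g)$. ∎

The next lemma bounds the discarded mass. This is where the parity of $s$ enters the upper bound.

**Lemma 8.** *For $\psi\in\Psi_0$, $\ \mathbb P(t\notin G\mid\psi)\le C\tau^{-1/\gamma}(\log\tau)^\iota$.*

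*Proof.* If a point $z_{a'}$ that is not deep lies beyond a deep point $z_a$, then $F(z_{a'})\le F(z_a)$, because $R$ is increasing. By (8), $\int_{G^c}F\le C\sum_{a\text{ deep}}F(z_a)$. It therefore suffices to bound, for fixed indices $a\ne o$,

$$
\int F(z_a)\,1\{F(z_a)\le F(z_o),\ \tau_a>\tau\}\,dz .\tag{9}
$$

The integrand depends only on differences, so we may fix $z_a=0$ in place of $z_1=0$.

Put $x=|z_o|>2$, and classify the indices as

$$
L=\{i:|z_i|<x/2\},\qquad L'=\{i:|z_i-z_o|<x/2\},\qquad O=\text{the rest}.
$$

There are finitely many classifications, so we fix one, with $l=|L|\ge1$ and $l'=|L'|\ge1$. Define

$$
w=\prod_{i\in L}\langle z_i\rangle,\qquad w'=\prod_{i\in L'}\langle z_i-z_o\rangle,\qquad F_O=\prod_{i\in O}\langle z_i\rangle^{-\kappa},\qquad\varrho=wx^{k-l}.
$$

Then

$$
F(z_a)\asymp w^{-\kappa}x^{-\kappa l'}F_O,\qquad F(z_o)\asymp w'^{-\kappa}x^{-\kappa l}F_O,\qquad\tau_a\asymp x^{\kappa l-1}w^{-\kappa}=x^\alpha\varrho^{-\kappa}.
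$$

On the domain of (9) we consequently have

$$
1\le w=\varrho x^{l-k},\qquad1\le w'\le C\varrho x^{l'-k},\qquad x^\alpha\ge c\tau\varrho^\kappa .
$$

In particular $\varrho\ge cx^{k-\min(l,l')}\ge c$, since $\min(l,l')\le k$.

Restrict $x$ and $\varrho$ to dyadic ranges. Integration over $z_o$ gives a factor $Cx$, and integration of $F_O$ gives $Cx^{-d(s-l-l')}$. By (1), the remaining coordinates occupy a volume of at most $C\varrho^2x^{l+l'-2k}\,\ell$, where

$$
\ell=\{\log(2+\varrho x^{l-k})\}^{(l-2)_+}\{\log(2+\varrho x^{l'-k})\}^{(l'-2)_+}.
$$

Multiplying by $w^{-\kappa}x^{-\kappa l'}$, we find that the dyadic range contributes at most $Cx^{-\alpha'}\varrho^{1-d}\ell$ to (9).

If $\min(l,l')<k$, then $\varrho\ge cx$, and so $\ell\le C\varrho^d$. Otherwise $l=l'=k$, except that one of them may equal $k+1$ when $s$ is odd. In every case $\ell\le C\varrho^d(\log x)^\iota$, and the contribution is at most $Cx^{-\alpha'}(\log x)^\iota\varrho$.

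Summing over dyadic $x$ with $x^\alpha\ge c\tau\varrho^\kappa$ gives

$$
C(\tau\varrho^\kappa)^{-1/\gamma}\{\log(2+\tau\varrho^\kappa)\}^\iota\,\varrho .
$$

Since $\kappa/\gamma>1$, the sum of this expression over dyadic $\varrho\ge c$ is at most $C\tau^{-1/\gamma}(\log\tau)^\iota$. ∎

### 4.5 Proof of Theorem 2

Fix $\delta>0$, take $\Psi_0$ as in (2), and let $f$ have values in $[0,1]$. In case (a), Lemmas 6 and A.1, applied given $\psi$, give

$$
\|f-\bar f\|_2^2\le C\,\mathcal E(f)+\pi(\Psi_0^c).\tag{10}
$$

In case (b) we prove an analogous inequality in three steps. Put $U=(u_{b1})_{b\le K}$ and $U'=(Z_0u_b)_{b\le K}$. In Steps 1–3, variances and expectations are under $\pi$ given $\psi\in\Psi_0$, and

$$
\mathcal E_\psi=\mathrm E(f-P_\eta f)^2+\mathrm E(f-P_\theta f)^2 .
$$

Recall that $P_\eta f$ is a function of $(\psi,u)$ and that $P_\theta f$ is a function of $(\lambda,\eta)$.

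*Step 1: conditioning on $U$.* Deleting the first column of $Z_0$ leaves a design of full column rank. Given $U$, the weights $\eta_{b1}$ are independent of everything else. Lemma 6 holds uniformly in the response, so Lemma A.1 gives

$$
\mathrm E\operatorname{Var}(f\mid U)\le C\,\mathcal E_\psi .
$$

*Step 2: conditioning on $U'$.* Let $\mathcal G$ be the event that $t_b\in G_b$ for every subject, with $G_b$ constructed as in Section 4.4. Given $U'$ and $\mathcal G$, the pairs $(t_b,\eta_b)$ are independent. Apply Lemmas 7 and A.1 to this conditional law, and use that conditional expectations minimize squared error. Adding the contribution of $\mathcal G^c$ gives

$$
\mathrm E\operatorname{Var}(f\mid U')\le C\tau\,\mathcal E_\psi+\pi(\mathcal G^c\mid\psi).
$$

*Step 3: combining the two.* Let $\hat w_b$ be the projection of $y_b-X_0\beta$ onto the column space of $Z_0$. Given $u_{b1}$, the vector $w_b=Z_0u_b$ is an affine bijective image of the other coordinates of $u_b$. Its density on the column space is proportional to

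$$
\exp\{-\lambda_e\|w_b-\hat w_b\|^2/2+\ell(w_b)\},
$$

where $\ell$ is $C$-Lipschitz by Lemma 1. Whatever $u_{b1}$ is, this law dominates $c\nu$, where $\nu$ is uniform on the unit ball around $\hat w_b$ in that space.

For a function $g$ of $w_b$, with $\tilde g=\mathrm E(g\mid u_{b1})$, it follows that

$$
\operatorname{Var}g-\operatorname{Var}\tilde g=\mathrm E(g-\tilde g)^2\ge c\,\mathrm E(\nu g-\tilde g)^2\ge c\operatorname{Var}\tilde g .
$$

So the maximal correlation of $u_{b1}$ and $w_b$ is at most $(1+c)^{-1/2}$. By Lemma A.1,

$$
\operatorname{Var}f\le C\{\mathrm E\operatorname{Var}(f\mid U)+\mathrm E\operatorname{Var}(f\mid U')\}.
$$

Integrating over $\psi$, we obtain

$$
\|f-\bar f\|_2^2\le C\tau\,\mathcal E(f)+C\pi(\psi\in\Psi_0,\ \mathcal G^c)+\pi(\Psi_0^c).\tag{11}
$$

*Conclusion.* By Lemma 8, the middle term of (11) has expectation at most $CK\tau^{-1/\gamma}(\log\tau)^\iota$. For $\tau=\Lambda r_K$ and large $K$, this is at most $C\Lambda^{-1/\gamma}$, which is arbitrarily small when $\Lambda$ is large.

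Set $r_K=1$ in case (a). Combining (10) or (11) with (2) and Lemma 5, we find that, for large $K$ and with probability at least $1-3\delta$,

$$
\|f-\pi f\|_1\le C_\delta\{r_K\,\mathcal E(f)\}^{1/2}+2\delta\qquad\text{for all }f\text{ with values in }[0,1].
$$

The distance $\|\mu P^n-\pi\|_{\rm TV}=\frac M2\|f_n-\pi f_n\|_1$ is non-increasing in $n$. By the first bound in (4), it is at most

$$
\tfrac M2\{C_\delta(6r_K/n)^{1/2}+2\delta\}
$$

for every warm $\mu$. If $M\delta<\epsilon$, this is below $\epsilon$ once $n\ge C'_\delta r_K$. Since $\delta$ can be taken arbitrarily small, the theorem follows. ∎

## 5 Practical implications

The output analysis of de la Cruz and Humeniy (2026a) monitors the regression coefficients and the logarithms of the scales, which are functions of $\psi$. Theorem 3 supports that choice when these are the quantities of interest: in our setting their law settles from a warm start in a number of iterations that does not grow with $K$.

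The same theorem shows that convergence of these quantities does not imply convergence of the random effects. For a rank-deficient design, the proof of Theorem 1 exhibits indicators of the form $1\{|u_{bj}|>a\}$ whose parity is close to a fair coin under the posterior. With high probability, none of them changes in a stationary run of $o(r_K)$ iterations. They record which random effect accounts for an unusual subject, for example the subject effect or a visit effect. When the model is used to identify outlying effects, the most extreme subjects should therefore be monitored individually.

Our constants are not explicit and depend on $d$ and on the design. The results give growth rates in $K$, and do not say at what sample size the slowdown becomes noticeable.

## 6 Discussion

For a fixed data set, rescaling the design removes its null space from the conditions for geometric ergodicity. For balanced data drawn from the model with polynomial tails, the null space decides whether the warm-start mixing time is bounded or grows at least polynomially. It acts through the size of a smallest dependent set of columns, which no rescaling can change.

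Several questions remain. When the null space has dimension two or more, Theorem 1 still holds, but we have no matching upper bound, and larger dependent sets may produce a larger exponent. Our upper bounds are for warm starts. Bounds from fixed starting points, or a converse to Theorem 1(b), would require control of the chain when $\psi$ is far from its posterior mode. Finally, the exponents rely on polynomial tails, and Theorems 1 and 2 do not cover the contaminated normal, normal inverse Gaussian or Laplace families.

## Appendix A Auxiliary results

The maximal correlation $\rho(U,V)$ is the supremum of the correlation between square-integrable functions of $U$ and of $V$.

**Lemma A.1.**

*(a) The chain $U\to V\to U'$ that alternates the two conditional laws has spectral gap $1-\rho(U,V)^2$ (Liu et al., 1994).*

*(b) For independent pairs $(U_b,V_b)$, the maximal correlation of $(U_b)_b$ and $(V_b)_b$ is $\max_b\rho(U_b,V_b)$ (Witsenhausen, 1975).*

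*(c) Every square-integrable random variable $f$ satisfies*

$$
\{1-\rho(U,V)\}\operatorname{Var}f\le\mathrm E\operatorname{Var}(f\mid U)+\mathrm E\operatorname{Var}(f\mid V).
$$

Part (c) holds because, on mean-zero variables, the sum of the two conditional expectation operators has norm at most $1+\rho(U,V)$.

**Lemma A.2** (Rosenthal, 1995, Theorem 12, combined with Roberts and Rosenthal, 1997, Theorem 2.1). *Let a reversible kernel $P$ satisfy $PV\le\rho V+L$, with $V\ge0$ and $\rho<1$. Suppose that $P(x,\cdot)\ge\varepsilon\nu$ on $\{V\le\ell\}$, for a probability measure $\nu$, some $\varepsilon>0$ and some $\ell>2L/(1-\rho)$. Then the spectral gap of $P$ is bounded below by a positive number depending only on $(\rho,L,\ell,\varepsilon)$.*

**Lemma A.3** (Muckenhoupt, 1972; Miclo, 1999). *For a finite or infinite sequence of positive numbers $W_1,W_2,\dots$ and real numbers $g_0,g_1,\dots$,*

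$$
\sum_{l\ge1}W_l(g_l-g_0)^2\le4B\sum_{l\ge1}W_l(g_l-g_{l-1})^2,\qquad B=\sup_{l\ge1}\Big(\sum_{l'\ge l}W_{l'}\Big)\Big(\sum_{1\le l'\le l}W_{l'}^{-1}\Big).
$$

## References

Ascolani, F., Roberts, G. O. and Zanella, G. (2024). Scalability of Metropolis-within-Gibbs schemes for high-dimensional Bayesian models. arXiv:2403.09416.

Ascolani, F. and Zanella, G. (2024). Dimension-free mixing times of Gibbs samplers for Bayesian hierarchical models. *Annals of Statistics* 52, 869–894.

Awadelkarim, E., Bolin, D., Jin, X., Simas, A. B. and Wallin, J. (2026). Geometric ergodicity of Gibbs samplers for linear latent models with GIG variance mixtures. arXiv:2602.07944.

Chlebicka, I., Łatuszyński, K. and Miasojedow, B. (2023). Solidarity of Gibbs samplers: the spectral gap. arXiv:2304.02109.

de la Cruz, R. and Humeniy, N. (2026a). Geometric ergodicity of the block Gibbs sampler for Bayesian linear mixed models with scale mixtures of normal random effects. arXiv:2611.05600.

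de la Cruz, R. and Humeniy, N. (2026b). Geometric ergodicity of Gibbs samplers for linear mixed models with several heavy-tailed random-effect components and unknown tail parameters. arXiv:2611.28413.

de la Cruz, R. and Humeniy, N. (2026c). Geometric ergodicity of the Gibbs sampler for linear mixed models with heavy-tailed errors and random effects. arXiv:2612.02663.

Donoho, D. L. and Elad, M. (2003). Optimally sparse representation in general (nonorthogonal) dictionaries via $\ell^1$ minimization. *Proceedings of the National Academy of Sciences* 100, 2197–2202.

Jin, Z. and Hobert, J. P. (2022). Dimension free convergence rates for Gibbs samplers for Bayesian linear mixed models. *Stochastic Processes and their Applications* 148, 25–67.

Liu, J. S., Wong, W. H. and Kong, A. (1994). Covariance structure of the Gibbs sampler with applications to the comparisons of estimators and augmentation schemes. *Biometrika* 81, 27–40.

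Miclo, L. (1999). An example of application of discrete Hardy's inequalities. *Markov Processes and Related Fields* 5, 319–330.

Muckenhoupt, B. (1972). Hardy's inequality with weights. *Studia Mathematica* 44, 31–38.

O'Hagan, A. and Pericchi, L. (2012). Bayesian heavy-tailed models and conflict resolution: a review. *Brazilian Journal of Probability and Statistics* 26, 372–401.

Papaspiliopoulos, O. and Roberts, G. O. (2008). Stability of the Gibbs sampler for Bayesian hierarchical models. *Annals of Statistics* 36, 95–117.

Pinheiro, J. C., Liu, C. and Wu, Y. N. (2001). Efficient algorithms for robust estimation in linear mixed-effects models using the multivariate $t$ distribution. *Journal of Computational and Graphical Statistics* 10, 249–276.

Reeds, J. A. (1985). Asymptotic number of roots of Cauchy location likelihood equations. *Annals of Statistics* 13, 775–784.

Roberts, G. O. and Rosenthal, J. S. (1997). Geometric ergodicity and hybrid Markov chains. *Electronic Communications in Probability* 2, 13–25.

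Röckner, M. and Wang, F.-Y. (2001). Weak Poincaré inequalities and $L^2$-convergence rates of Markov semigroups. *Journal of Functional Analysis* 185, 564–603.

Rosa, G. J. M., Padovani, C. R. and Gianola, D. (2003). Robust linear mixed models with normal/independent distributions and Bayesian MCMC implementation. *Biometrical Journal* 45, 573–590.

Rosenthal, J. S. (1995). Minorization conditions and convergence rates for Markov chain Monte Carlo. *Journal of the American Statistical Association* 90, 558–566.

Witsenhausen, H. S. (1975). On sequences of pairs of dependent random variables. *SIAM Journal on Applied Mathematics* 28, 100–113.
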